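# THE BEST QUOTIENT NEED NOT BE DECLARED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response may survive the erasure of many identities, provided that the right relations are kept. Existing certificates evaluate such an abstraction after its transformation group has been supplied. We show that its accuracy can be attained without knowing the group. Given queries to an arbitrary bounded response on $n$ bits and a state budget $K>n$, we construct a predictor whose squared error is within $\varepsilon$ of the best quotient by *any* permutation group with at most $K$ states. The running time is $\exp(\operatorname{polylog}(K/\varepsilon))$, and no symmetry, margin, or noise assumption is made on the response. The main ingredient is a Goldreich–Levin theorem for phase functions whose interaction graph is sparse and unknown. It runs in quasipolynomial time at inverse polynomial correlation, even when interactions have polylogarithmic order. We then show that every small quotient is spanned by such phases. Finally, we prove that returning a near optimal group within the same budget is NP-hard, already for $K=O(n^3)$. The best quotient can therefore be matched even when it is hard to find.

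## 1 INTRODUCTION

A behavioral quotient identifies inputs that differ by a permitted renaming. Anonymous (2026) showed that the choice of renamings can change the required number of states exponentially. For a response that counts agreements among $r$ bound pairs, independent exchanges need $2^{\Omega(r)}$ states, while renaming whole pairs needs $O(r^3)$. That work certifies a given transformation family and notes that it does not discover an arbitrary relational group. Yet the bindings used by a trained model are usually what an analyst does not know.

There are two obstacles to removing this knowledge. First, there are exponentially many candidate groups, even among pairings. Second, a learned response is only approximately invariant. A single binding may contribute $O(1/r)$ to a substitution discrepancy, so a residual of small constant size can hide it or imitate a different binding.

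We address both obstacles by decoding many relations together. A predictor with few orbit states expands into *local phases*, which are unit modulus functions in which each input interacts with few others. We estimate the effects of all $n$ input flips on such a phase at once. The estimate is rarely right, but a short test selects the occasions on which it is. Regression on those occasions gives a better phase, and the process repeats.

The contributions are as follows.

- We give a quasipolynomial time query algorithm that competes, up to additive error $\varepsilon$, with every permutation group within a state budget (Theorem A).
- We list decode local phases on an unknown graph and recover the strengths of their relations (Theorem C).
- We extend the learning guarantee to arbitrary functions of a few sums of local terms, including overlapping relations with no symmetry (Theorem D). A structural result places all small quotients in this class (Theorem B).
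- We show that the optimal quotient error is NP-hard to approximate within an absolute constant (Theorem E).

## 2 Related Work

Partial symmetry can be tested with few queries (Blais et al., 2015), and orbit counts govern statistical query lower bounds for a known group (Kiani et al., 2024). The closest result on unknown groups is due to Soleymani et al. (2026). They recover an exact invariance group in time polynomial in the feature dimension and in its index in a known ambient group. Here the full feature space has dimension $2^n$, and the renaming group of $r$ pairs has index $(2r)!/r!$. Our running time depends on the number of states instead, and invariance need not hold. We know of no earlier subexponential algorithm for this benchmark. Groups with few orbits on the cube were studied by Clote & Kranakis (1991), Babai et al. (1992), and Babai & Pyber (1994). The role of large alternating groups acting on small objects comes from that literature. Theorem B puts it in the additive form that we need.

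Goldreich & Levin (1989) find the parities correlated with a queried function, which supports agnostic learning of classes with small Fourier $\ell_1$ norm (Gopalan et al., 2008). A binding phase can have exponentially large Fourier $\ell_1$ norm. Quadratic and cubic versions of their theorem treat polynomials of fixed degree over finite fields (Tulsiani & Wolf, 2014; Kim et al., 2023; Castro-Silva et al., 2026; Arunachalam et al., 2026). Our phases have sparse interactions but growing degree and modulus. Agnostic learners for product states and tensor networks use a given ordering or graph (Bakshi et al., 2025; Caro et al., 2026; Cedillo Vayson de Pradenne & Cotler, 2026), which is the missing information in our problem.

Several ideas in the proof are borrowed. Guessing values on a few seeds and averaging over their combinations follows Rackoff's proof of the Goldreich–Levin theorem, and our analysis of that average is related to almost periodicity (Croot & Sisask, 2010). Selecting a list element by short advice follows Sudan et al. (2001). Concentration for overlapping local terms follows Gavinsky et al. (2015). The last step is distribution specific agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010).

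## 3 QUOTIENTS WITH AN UNKNOWN GROUP

We first fix the benchmark and explain why singleton substitutions can point away from it.

### 3.1 QUERY PROTOCOL AND BENCHMARK

Let $v:\{0,1\}^n\to[0,1]$ be a response that can be queried at any point. Inputs are uniform unless stated otherwise. We write $\langle f,g\rangle=\mathbb E f\bar g$, with $\|\cdot\|$ for the associated norm and $|\cdot|$ for the Euclidean norm of a vector.

For $G\le\mathrm{Sym}(n)$, let $K(G)$ be the number of its orbits on $\{0,1\}^n$, and let $P_G$ average over these orbits. For $K\ge n+1$, define

$$E(G)=\|v-P_Gv\|^2,\qquad \mathrm{OPT}_K=\min_{G:\,K(G)\le K}E(G).\tag{1}$$

The minimum includes block quotients, coordinated renamings, and all nested or linked combinations of them.

**Theorem A (Matching the best quotient).** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $n$, $K\ge n+1$, $\varepsilon\in(0,1/2)$, and queries to any $v:\{0,1\}^n\to[0,1]$, it runs in time $\exp(O(\log^C(K/\varepsilon)))$. It outputs a circuit $h:\{0,1\}^n\to[0,1]$ such that, with probability at least $0.99$,*

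$$\boxed{\|v-h\|^2\le \mathrm{OPT}_K+\varepsilon.}\tag{2}$$

*Evaluating $h$ requires no further queries.*

### 3.2 A SMALL RESIDUAL CAN IMITATE A BINDING

Let $v_r$ be the relation count response of Anonymous (2026). It is invariant under renaming its $r$ bound pairs, and all its singleton discrepancies satisfy $q_{ij}\le1/(8r)$. Take a decoy perfect matching that shares no pair with the true one. Let $y(x)\in\{0,1\}$ be the parity of the number of decoy pairs with both bits set, and put $v=(1-\delta)v_r+\delta y$.

The true renaming group has error at most $\delta^2/4$. Nevertheless, decoy pairs have $q_{ij}\le1/(8r)$, while every other pair has $\sqrt{q_{ij}}\ge\delta/\sqrt2-1/\sqrt{8r}$. For any fixed $\delta>0$ and large $r$, the safest singleton merges are exactly the decoys. Theorem A applies to this response without change.

## 4 SMALL QUOTIENTS ARE DETERMINED BY LOCAL COUNTS

The first step replaces an arbitrary group by a short additive statistic. The algorithm uses only the existence of this statistic.

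**Theorem B (Additive description of orbits).** *There is an absolute integer $C_0$ with the following property. Let $K(G)\le K$, and put $\lambda=2+\lceil\log_2K\rceil$, $b=D=\lambda^{C_0}$, and $Q=2^D$. There are a partition of $[n]$ into cells $B$ of size at most $b$ and integer vector valued maps $t_B$ such that*

$$t(x)=\sum_Bt_B(x_B)\in\{0,\dots,Q-1\}^D,\qquad \boxed{t(x)=t(y)\ \Longrightarrow\ y\in Gx.}\tag{3}$$

For renaming of pairs, $t$ is the histogram of the four pair states. In general, a small orbit count forces almost all inputs into a few families of small objects. The statistic counts the states of these objects up to an internal group and adds a few checksums. Appendix A gives the proof.

## 5 DECODING RELATIONS FROM WEAK CORRELATION

Every character of the statistic in Equation 3 is a product over small unknown cells. We now decode a larger class in which the cells may overlap.

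### 5.1 LOCAL PHASES

Let $x\oplus A$ denote $x$ with the bits in $A$ flipped. For a function $f$ of modulus one, define

$$D_if(x)=f(x\oplus i)\overline{f(x)},\qquad \mathcal E(f)=\sum_i\|D_if-1\|^2\le4n.\tag{4}$$

Call $f$ *$b$-local* if some graph on $[n]$ has closed neighborhoods $N_i$ of size at most $b$ such that $D_if$ depends only on $x_{N_i}$. Each variable then lies in at most $b$ neighborhoods. The product of a $b$-local and a $b'$-local function is $(b+b')$-local.

Let $\Omega_Q$ be the set of $Q$th roots of unity. For $\tau\in(0,1)$, put $L=b+\lceil\log_2(4nQ/\tau)\rceil$. Each occurrence of $\operatorname{poly}(L)$ denotes a fixed polynomial.

**Theorem C (List decoding of local phases).** *Given $n,b,Q,\tau$ and queries to $u:\{0,1\}^n\to\mathbb C$ with $|u|\le1$, a randomized algorithm runs in time $\exp(\operatorname{poly}(L))$ and outputs an $\Omega_Q$-valued, $\operatorname{poly}(L)$-local function $\tilde f$. The output is an explicit product of $n$ functions of at most $b$ variables. For every $b$-local $f:\{0,1\}^n\to\Omega_Q$ with $|\langle u,f\rangle|\ge\tau$,*

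$$\boxed{\mathbb P\big(\mathcal E(f/\tilde f)\le\operatorname{poly}(L)\big)\ge\exp(-\operatorname{poly}(L)).}\tag{5}$$

Repetition produces a list that contains such an approximation with high probability. Although the energy is a sum over all $n$ inputs, its bound depends only polylogarithmically on $n$.

### 5.2 ONE ROUND HALVES THE ERROR

To *guess* a string is to draw it uniformly. A guess of $\operatorname{poly}(L)$ bits is right with probability $\exp(-\operatorname{poly}(L))$, even if the right value depends on $f$ and on earlier randomness. Every procedure is stopped at its time bound and returns a default value if it fails.

Fix

$$R=6b+\lceil\log_28n\rceil,\qquad \Delta=b+bR,\qquad \eta=10^{-5}/(bR).\tag{6}$$

Suppose that the current approximation $f'$ is $\Omega_Q$-valued and $bR$-local. The residual $g=f/f'$ is $\Delta$-local and has correlation at least $\tau$ with $u'=u/f'$, which we can query. Write

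$$a(x)=(D_ig(x)-1)_{i\in[n]},\qquad d=\lceil\mathcal E(g)\rceil=\lceil\mathbb E|a(x)|^2\rceil.\tag{7}$$

The algorithm guesses $d$. In the next three lemmas we assume $d\ge d_0$ for a sufficiently large $d_0=\operatorname{poly}(L)$. The quantities $\alpha$ and $\beta$ are fixed before $d_0$ and do not depend on $d$.

**Lemma 1 (An occasionally accurate estimate).** *There are $\alpha\ge\exp(-\operatorname{poly}(L))$ and a randomized procedure that, given $d$ and $x$, returns $w\in\mathbb C^n$ in time $\exp(\operatorname{poly}(L))$ such that*

$$\mathbb P_{x,w}\big(|w-a(x)|^2\le\eta^3d\big)\ge\alpha.$$

In a sparse random neighborhood of $x$, the residual agrees with a product function up to a factor that is nearly of low degree. Averaging over a few seeds isolates this product. Most calls may still return noise or describe another phase correlated with $u$.

**Lemma 2 (A short key selects accurate estimates).** *There are $\beta\ge\exp(-\operatorname{poly}(L))$ and an event $\mathcal A$ concerning $(x,w)$ such that $|w|^2\le2d$ on $\mathcal A$ and*

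$$\mathbb P(\mathcal A)\ge\beta,\qquad \mathbb E\big[|w-a(x)|^2\mid\mathcal A\big]\le30\eta d.$$

*The event has a description of $\operatorname{poly}(L)$ bits, from which it can be tested in polynomial time.*

The key lists a few entries of $a$ together with the input bits that determine them. It is guessed once and then used for all samples in the round.

**Lemma 3 (Halving).** *In time $\exp(\operatorname{poly}(L))$ and with probability at least $\exp(-\operatorname{poly}(L))$, one can find an $\Omega_Q$-valued, $bR$-local $f''$ with $\mathcal E(f/f'')\le\mathcal E(f/f')/2$. It is a product of $n$ functions of at most $b$ variables.*

Appendix B proves these lemmas. To obtain Theorem C, start from $f'=1$, guess a number of rounds between $0$ and $\lceil\log_24n\rceil$, and apply Lemma 3 that many times. With probability $\exp(-\operatorname{poly}(L))$, every round succeeds and the process stops when $d$ first falls below $d_0$. Locality does not accumulate because each round builds a new approximation of $f$.

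### 5.3 THE DECODED PHASE REVEALS ITS RELATIONS

For $i\ne j$, measure the strength of a relation by $s_{ij}(f)=\|D_if(\cdot\oplus j)-D_if\|$. The triangle inequality gives $|s_{ij}(f)-s_{ij}(\tilde f)|\le2\|D_i(f/\tilde f)-1\|$. For each $i$, at most $\Delta$ indices $j$ contribute. Hence

$$\sum_{i\ne j}\big(s_{ij}(f)-s_{ij}(\tilde f)\big)^2\le4\Delta\,\mathcal E(f/\tilde f).\tag{8}$$

For example, let $f=(-1)^{\sum x_ix_j}$, with the sum over a hidden matching. Then $s_{ij}(f)$ is two on matched pairs and zero elsewhere. Inverse polynomial correlation with $f$ suffices for one list element to classify all but polylogarithmically many pairs correctly.

## 6 FROM DECODING TO PREDICTION

Let $\mathcal C(b,D,Q)$ consist of the functions $F(t(x))$, where $F:\mathbb Z_Q^D\to[0,1]$ is arbitrary and $t$ is a sum of $\mathbb Z_Q^D$-valued terms. We require that each variable share a term with at most $b-1$ other variables in total. The terms, their supports, and $F$ are all unknown.

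**Theorem D (Agnostic learning of local statistics).** *Given queries to any $v:\{0,1\}^n\to[0,1]$, one can find in time $\exp(\operatorname{poly}(b,D,\log(nQ/\varepsilon)))$ a circuit $h$ with values in $[0,1]$ such that, with probability at least $0.99$,*

$$\boxed{\|v-h\|^2\le\min_{\Phi\in\mathcal C(b,D,Q)}\|v-\Phi\|^2+\varepsilon.}\tag{9}$$

Fourier inversion on $\mathbb Z_Q^D$ writes $\Phi$ as a combination of $Q^D$ local phases. If the current predictor is worse than $\Phi$ by more than $\varepsilon$, its residual correlates with one of these phases or with the predictor itself. Theorem C then supplies a descent direction. Appendix C gives the details.

*Proof of Theorem A.* Let $G$ attain $\mathrm{OPT}_K$. By Equation 3, $P_Gv$ is a function of $t$. It therefore belongs to $\mathcal C(b,D,Q)$ for the parameters of Theorem B, which depend only on $K$. Apply Theorem D and use $n<K$. ∎

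## 7 FINDING THE OPTIMAL GROUP IS HARD

The predictor in Theorem A need not be invariant under a group with $K$ states. Requiring such a group changes the complexity of the problem.

**Theorem E (Hardness of the optimal quotient).** *There is an absolute $\varepsilon_0>0$ such that approximating $\mathrm{OPT}_K$ within $\varepsilon_0$ is NP-hard, for responses given by circuits and $K=\binom{n/3+3}{3}$.*

Given generators of $H$, one can sample $H$ uniformly and estimate $E(H)=\frac12\mathbb E_{x,\pi\in H}[v(x)-v(\pi x)]^2$ in polynomial time. Thus no quasipolynomial algorithm always returns $H$ with $K(H)\le K$ and $E(H)\le\mathrm{OPT}_K+\varepsilon_0/2$, unless NP has randomized quasipolynomial algorithms. The reduction in Appendix D uses a response whose relations are all visible. The hard part is choosing disjoint objects among them.

## 8 Discussion and conclusion

Up to a quasipolynomial cost, knowing the transformation group gives no predictive advantage over knowing its state budget. This remains true when the residual is large and singleton substitutions favor the wrong binding. The information comes from decoding many weak relations jointly.

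The result has limits. It concerns the uniform distribution, and the exponent in the running time is too large for practical use. It also uses chosen queries. Every parity has an exact quotient with $O(n^2)$ states, so the same guarantee from random examples would learn noisy parities in quasipolynomial time. We do not know whether polynomial time is possible with queries. Theorem E also leaves open whether one can return a group after enlarging the state budget or allowing a constant multiple of the optimal error.

### AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been machine checked.

### REPRODUCIBILITY STATEMENT

The paper contains no experiments. The appendices prove all remaining statements and state the published results on which they rely.

# A Proof of the additive description

This appendix proves Theorem B. We use three standard facts.

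- A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ (Maróti, 2002).
- A subdirect product of nonabelian finite simple groups is a direct product of full diagonal subgroups, taken over a partition of the factors (Scott, 1980).
- For $m>6$, every automorphism of $\mathrm{Alt}(m)$ is induced by $\mathrm{Sym}(m)$.

## A.1 Families of small objects

Distinct unions of point orbits are inequivalent subsets, so $G$ has at most $\lambda$ orbits on $[n]$. Suppose that one orbit has a system of $M$ blocks of size $s$. The multiset of intersection sizes with these blocks is an invariant of a subset. Hence $K\ge\binom{M+s}{s}\ge2^{\min(M,s)}$, and $\min(M,s)\le\lambda$.

On each orbit with more than $\lambda$ points, take a maximal chain of block systems from the whole orbit down to singletons. Call the blocks of the last system with at most $\lambda$ blocks *families*. Call the blocks of the next system *objects*. Objects have size at most $\lambda$.

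By maximality, the stabilizer of a family acts primitively on its $m$ objects. If this action does not contain $\mathrm{Alt}(m)$, counting unions of these objects gives $K\ge2^m/(50m^{\sqrt m})$. In that case $m=O(\lambda)$.

Fix a prime $p\in(\lambda^3,2\lambda^3]$ and an integer $T=O(\lambda^3)$ that exceeds both this bound and $10p$. A family is *large* if $m>T$. The set $Z$ of points outside large families is invariant and has size $\operatorname{poly}(\lambda)$.

Let $G_1\trianglelefteq G$ consist of the elements that fix $Z$ pointwise, preserve each large family, and permute its objects evenly. Its index is at most $|Z|!\,(\lambda^2)!\,2^{\lambda^2}=\exp(\operatorname{poly}(\lambda))$. Take successive kernels on the families, objects, and points in $Z$, on the set of large families, and on their signs. This gives a subnormal series of $G/G_1$ whose factors embed in $\mathrm{Sym}(T)$. Consequently the simple group $\mathrm{Alt}(m)$ with $m>T$ is not a section of $G/G_1$.

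The group induced by $G_1$ on a large family is normal in the group induced by that family's stabilizer. By the last observation it is nontrivial, so it equals $\mathrm{Alt}(m)$. The second and third facts now group the large families into linked classes, with equivariant bijections between the objects of linked families. Merge corresponding objects. We obtain at most $\lambda^2$ families with objects of size at most $\lambda^3$, on which $G_1$ induces the full direct product of alternating groups.

## A.2 Consistent internal coordinates

The kernel of this action has order prime to $p$. Every $p$-cycle of objects in one family therefore lifts to an element of order $p$. Since objects have fewer than $p$ points, the lift fixes pointwise every object that it does not move.

In each family, choose $p$-cycles that share one object $O$, are otherwise disjoint, and cover all but fewer than $p$ objects. Identify each covered object with $O$ through the powers of the corresponding lift. The lifts now permute objects without changing internal coordinates. They generate the alternating group on the covered objects: commutators of their powers are $3$-cycles whose supports form a connected hypergraph on those objects.

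Add the uncovered objects to $Z$, and let $G_2$ be the pointwise stabilizer of the enlarged $Z$ in $G_1$. Since $n<K$, its index is still $\exp(\operatorname{poly}(\lambda))$. We have

$$G_2=N\rtimes\prod_{\text{families}}\mathrm{Alt}(m),$$

where $N$ preserves every object and the alternating groups preserve internal coordinates. Here $m\ge8$ denotes the remaining number of objects in the family.

## A.3 The internal group

Fix a family with objects $1,\dots,m$, and write $\nu_j$ for the component of $\nu\in N$ on object $j$. Let $U$ be the group of components $\nu_1$ of those $\nu\in N$ supported on objects $1,2,3$ of this family. Let $s$ be the number of orbits of $U$ on the binary states of one object.

**Claim 1.** $\min(m,s)\le\operatorname{poly}(\lambda)$.

Take $\nu\in N$ and a $3$-cycle $\sigma$ of objects with $\sigma(j')=j$. The commutator $\nu\sigma\nu^{-1}\sigma^{-1}$ is supported on three objects and has component $\nu_j\nu_{j'}^{-1}$ on $j$. Conjugating by an even permutation shows that $\nu_j\nu_{j'}^{-1}\in U$.

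Let $G_3\le G_2$ fix one object of each family pointwise. It follows that $G_3$ acts on the other $m-1$ objects within $U\wr\mathrm{Sym}(m-1)$. Their histogram of $U$-orbits is therefore invariant, and

$$2^{\min(m,s)-1}\le\binom{m+s-2}{s-1}\le K(G_3)\le K\,[G:G_3]\le\exp(\operatorname{poly}(\lambda)).$$

**Claim 2.** $N$ contains every $(\ell_1,\dots,\ell_m)\in U^m$ whose product lies in $[U,U]$, acting trivially outside the family.

Commutators of elements supported on $\{1,2,3\}$ and on $\{1,4,5\}$ generate $[U,U]$ on object $1$ alone. Next let $\nu$ be supported on $\{1,2,3\}$ with $\nu_1=\ell$. Multiply it by the inverse of its conjugate under the cycle $(1\,4\,5)$. The result is $\ell$ on object $1$, $\ell^{-1}$ on object $4$, and trivial elsewhere. By conjugation, such an element exists for any two objects. Multiplication by these elements reduces the given tuple to an element of $[U,U]$ on object $1$.

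## A.4 The statistic

Record separately each bit that lies in $Z$ or in a family with $m\le s$. By Claim 1 there are $\operatorname{poly}(\lambda)$ such bits.

In every other family, $s\le\operatorname{poly}(\lambda)$. Record the number of objects in each $U$-orbit of states. For each state $z$, also fix $\ell(z)\in U$ that maps $z$ to a chosen representative of its orbit. Write $U/[U,U]$ as a product of at most $\log_2|U|$ cyclic groups. Represent the coordinates of $\ell(x_j)$ in this product by least nonnegative integers, and record their sums over $j$.

This statistic is additive over objects and single bits. It has $\operatorname{poly}(\lambda)$ entries, each at most $n(\lambda^3)!$.

Suppose that $t(x)=t(y)$, and consider a family with $m>s$. Some permutation of its objects makes $x_j$ and $y_j$ equivalent under $U$ for all $j$. It can be chosen even because two objects have equivalent states. After applying it, the tuple $(\ell(y_j)^{-1}\ell(x_j))_j$ maps $x$ to $y$ on this family. Equality of the recorded sums puts its product in $[U,U]$, so Claim 2 puts it in $G$. These operations move nothing outside the family. Treating the families in turn proves Theorem B. ∎

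# B Proof of the decoding lemmas

This appendix proves Lemmas 1–3 after two preliminary estimates.

## B.1 Fourier tails and concentration

Under the $p$-biased measure on $\{0,1\}^n$, we use the orthonormal basis $\chi_S(y)=\prod_{i\in S}(y_i-p)/\sqrt{p(1-p)}$. Call $J\subseteq[n]$ *separated* if the neighborhoods $N_i$, $i\in J$, are pairwise disjoint.

**Lemma 4.** *Let $g$ be $\Delta$-local, and put $I_i=p(1-p)\,\mathbb E|g(y^{i\to1})-g(y^{i\to0})|^2$. For every integer $t\ge1$,*

$$\sum_{|S|\ge\Delta^2t}|\hat g(S)|^2\le\sum_{\substack{J\text{ separated}\\|J|=t}}\ \prod_{i\in J}I_i\le\frac{(\sum_iI_i)^t}{t!}.$$

*Proof.* For separated $J$, the iterated difference of $g$ in the coordinates of $J$ is

$$\partial_Jg(y)=g(y^{J\to0})\prod_{i\in J}\big(D_ig(y^{i\to0})-1\big).$$

The factors in the product depend on disjoint variables. Thus

$$\sum_{S\supseteq J}|\hat g(S)|^2=(p(1-p))^{|J|}\,\mathbb E|\partial_Jg|^2=\prod_{i\in J}I_i.$$

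Each neighborhood meets at most $\Delta^2$ neighborhoods, including itself. Every $S$ of size at least $\Delta^2t$ therefore contains a separated $t$-set. Sum over these sets. ∎

**Lemma 5.** *Let $Y=\sum_iY_i$, where $Y_i:\{0,1\}^n\to[0,4]$ and each variable is read by at most $k$ terms. For $0<\theta\le1$,*

$$\mathbb P(|Y-\mathbb EY|>\theta\,\mathbb EY)\le2\exp\big(-\theta^2\mathbb EY/(12k)\big).$$

*If a distribution $\nu$ has density at most $1/\beta$ relative to uniform, then*

$$\mathbb EY\le2\,\mathbb E_\nu Y+8k\ln(1/\beta).\tag{10}$$

*Proof.* Finner's (1992) inequality states that $\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^k)^{1/k}$ for nonnegative functions of independent variables, each read at most $k$ times. Together with convexity, it gives, for every real $s$,

$$\mathbb Ee^{sY/(4k)}\le\exp\big((e^s-1)\,\mathbb EY/(4k)\big).$$

The usual Chernoff calculation proves the first statement. For the second, take $s=-1$ and use Jensen's inequality:

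$$e^{-\mathbb E_\nu Y/(4k)}\le\mathbb E_\nu e^{-Y/(4k)}\le\beta^{-1}e^{-\mathbb EY/(8k)}.\qquad∎$$

## B.2 Proof of Lemma 1

Set

$$t=\lceil3+2\log_2(1/\tau)\rceil,\quad \Lambda=\Delta^2t+\log_2(16/\tau^2),\quad \sigma=200\Lambda/\eta^3,\quad p=\sigma/d.$$

We require $d_0\ge4\Delta\sigma^2$. Then $4\Delta p^2d\le1$ and $p\le1/(4\sigma)$.

**Comparison with a product.** Let $A\subseteq[n]$ be $p$-biased, and define

$$\varphi_x(A)=\prod_{i\in A}D_ig(x),\qquad g_x(A)=\frac{g(x\oplus A)}{\varphi_x(A)},\qquad u_x(A)=\frac{u'(x\oplus A)}{\varphi_x(A)}.$$

The function $g_x$ is local with the same neighborhoods as $g$. Its influences are

$$I_i(x)=p(1-p)\,\mathbb E_A\big|a_i(x\oplus(A\setminus i))-a_i(x)\big|^2.$$

The difference vanishes unless $A\setminus i$ meets $N_i$, which has probability at most $\Delta p$. For fixed $A$, its mean square over $x$ is at most $4\|a_i\|^2$. Hence $\sum_i\mathbb E_xI_i(x)\le4\Delta p^2d\le1$.

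Each $I_i(x)$ depends only on $x_{N_i}$, so these variables are independent along a separated set. Averaging the first inequality of Lemma 4 gives

$$\mathbb E_x\|g_x^{\ge\Delta^2t}\|^2\le1/t!\le\tau^2/4,$$

where the superscript restricts the Fourier degree. Since $\mathbb E_x\langle u_x,g_x\rangle=\langle u',g\rangle$, it follows that $\mathbb E_x\|u_x^{<\Delta^2t}\|\ge\tau/2$. This norm is at most one, so it is at least $\tau/4$ with probability at least $\tau/4$. By Lemma 5, $\mathbb P(|a(x)|^2>2d)\le\tau/8$ when $d_0$ is large enough. With probability at least $\tau/8$, therefore,

$$\|u_x^{<\Delta^2t}\|\ge\tau/4\qquad\text{and}\qquad p|a(x)|^2\le2\sigma.\tag{11}$$

Fix such an $x$, and abbreviate $a=a(x)$ and $\varphi=\varphi_x$.

**Splitting the coordinates.** Since $p|a_i|^2\le1/4$, we can cut $[n]$ into $k\le8\sigma+1$ intervals $V_j$ with $\sigma_j:=p\sum_{i\in V_j}|a_i|^2\le1/2$. Guess these intervals. Let $J(S)=\{j:S\cap V_j\ne\emptyset\}$, and put

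$$Z=\sum_S2^{-|J(S)|}|\hat u_x(S)|^2,\qquad \pi_j=\frac1Z\sum_{S:\,j\in J(S)}2^{-|J(S)|}|\hat u_x(S)|^2.$$

Equation 11 gives $Z\ge2^{-\Lambda}$. Apply Jensen's inequality to $2^{|J(S)|}$ under the weights defining $Z$. This gives $2^{\sum_j\pi_j}\le\|u_x\|^2/Z$, so

$$\sum_j\pi_j\le\Lambda.\tag{12}$$

Guess which intervals have $\pi_j>1/2$, and set $w=0$ on them. They contribute at most $\sum_{j:\pi_j>1/2}\sigma_j\le\Lambda$ to $p|w-a|^2$.

**Averaging over seeds.** Treat each remaining $j$ with fresh randomness. For every $l\ne j$, draw two independent $p$-biased subsets $A_l^0,A_l^1$ of $V_l$. For $A\subseteq V_j$, define

$$H(A)=2^{1-k}\sum_{s\in\{0,1\}^{[k]\setminus j}}u_x\Big(A\cup\bigcup_{l\ne j}A_l^{s_l}\Big),\qquad \mu=\mathbb E_AH(A).$$

For $S\subseteq V_l$, the variables $(\chi_S(A_l^0)+\chi_S(A_l^1))/2$ are orthogonal. Their second moment is one for $S=\emptyset$ and $1/2$ otherwise. Taking expectations over the seeds therefore gives

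$$\mathbb E|\mu|^2=(1-\pi_j)Z\ge Z/2,\qquad \mathbb E\operatorname{Var}_AH=2\pi_jZ.$$

Put $\kappa_j=8\pi_j+1/k$. The variable $|\mu|^2-\operatorname{Var}_AH/\kappa_j$ is at most one and has mean at least $Z/4$. With probability at least $Z/8$, it is at least $Z/8$. In that event,

$$|\mu|^2\ge Z/8,\qquad \operatorname{Var}_AH\le\kappa_j|\mu|^2.\tag{13}$$

Guess the $2(k-1)$ values $\varphi(A_l^s)\in\Omega_Q$. The unknown factor $\varphi(A)$ cancels in $W(A):=\varphi(A)H(A)$, so $W$ can now be evaluated with $2^{k-1}$ queries. By Equation 13, $\|W/\mu-\varphi\|^2\le\kappa_j$ under the $p$-biased measure on $V_j$.

**Reading the first Fourier level.** On $V_j$, the mean of $\varphi$ is $\vartheta=\prod_{i\in V_j}(1+pa_i)$. Since $|1+a_i|=1$, we have $|1+pa_i|^2=1-p(1-p)|a_i|^2$. Thus $|\vartheta|^2\ge1-\sigma_j\ge1/2$. Also,

$$\hat\varphi(\{i\})=\vartheta\sqrt{p(1-p)}\,\frac{a_i}{1+pa_i}.$$

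For $i\in V_j$, set $w_i=\widehat W(\{i\})/(\mu\vartheta\sqrt{p(1-p)})$. Bessel's inequality gives

$$p\sum_{i\in V_j}\Big|w_i-\frac{a_i}{1+pa_i}\Big|^2\le4\kappa_j.$$

Moreover, $|a_i-a_i/(1+pa_i)|\le4p|a_i|$. Summing over the intervals and using Equation 12,

$$p|w-a|^2\le\Lambda+\sum_j(8\kappa_j+32p^2\sigma_j)\le65\Lambda+9\le80\Lambda.$$

**Precision and probability.** The scalar $1/(\mu\vartheta)$ has modulus at most $4\cdot2^{\Lambda/2}$, and $p\ge1/(4n)$. Guess this scalar on a grid of mesh $1/\operatorname{poly}(n)$. Estimate the coefficients of $W$ by sampling, to accuracy $2^{-\Lambda}/\operatorname{poly}(n)$. With probability at least $1/2$, all these approximations together move $w$ by at most one. Then $p|w-a|^2\le200\Lambda$, which is $|w-a|^2\le\eta^3d$.

We guessed $\operatorname{poly}(L)$ bits. The success probability is therefore at least

$$\alpha:=(\tau/16)\,2^{-(\Lambda+3)(8\sigma+1)}\,2^{-\operatorname{poly}(L)}.$$

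Neither this bound nor the time bound depends on $d$. ∎

## B.3 Proof of Lemma 2

Draw $(x,w)$ as in Lemma 1, with all internal guesses made afresh. Call $x$ *typical* if $\big||a(x)|^2-d\big|\le\eta d$. By Lemma 5, the probability $\xi$ of an atypical input is at most $2\exp(-\eta^2(d-1)/(48\Delta))$.

Call coordinate $i$ *matched* if $|w_i-a_i(x)|\le\eta|a_i(x)|$, and define

$$M(x,w)=\mathbf 1\{|w|^2\le(1+4\eta)d\}\sum_{i\text{ matched}}|a_i(x)|^2.$$

Always $M\le(1+4\eta)d/(1-\eta)^2\le2d$. If $x$ is typical and $|w-a(x)|^2\le\eta^3d$, then the norm condition holds, and the unmatched coordinates carry at most $\eta d$ of $|a(x)|^2$. Hence

$$\mathbb P\big(M\ge(1-2\eta)d\big)\ge\alpha-\xi.\tag{14}$$

Conversely, call $(x,w)$ *good* if $x$ is typical and $M\ge(1-3\eta)d$, and *bad* otherwise. For a good pair, the unmatched part of $a(x)$ has squared norm at most $4\eta d$. The matched part of $w$ has squared norm at least $(1-\eta)^2M\ge(1-5\eta)d$, so its unmatched part has squared norm at most $9\eta d$. Thus

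$$|w-a(x)|^2\le2\eta^2d+(2+3)^2\eta d\le26\eta d.\tag{15}$$

**Keys.** Put $B=n/\eta$ and $m=\lceil\eta^{-1}\ln(8B/\alpha)\rceil$. A *key* $\kappa$ consists of indices $i_1,\dots,i_m$, with repetitions allowed, and an assignment to $\bigcup_lN_{i_l}$. There are at most $(n2^\Delta)^m$ keys. Each key determines the values $a_{i_l}$, and we give it weight $\omega_\kappa=\prod_l|a_{i_l}|^2\le4^m$.

Let $\mathcal A_\kappa$ be the event that $x$ extends the assignment, $|w|^2\le(1+4\eta)d$, and every $i_l$ is matched. To test this event it suffices to know $d$, the indices, the assigned positions and bits, and the $m$ values $a_{i_l}\in\Omega_Q-1$. These take $\operatorname{poly}(L)$ bits. Expanding the $m$th power gives the identity

$$\sum_\kappa\omega_\kappa\mathbf 1_{\mathcal A_\kappa}=M^m.\tag{16}$$

Choose $d_0$ large enough that $\xi\le\alpha/(8B4^m)$ and $(1-2\eta)d\ge24$. Equations 14 and 16 give

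$$\begin{aligned}\sum_\kappa\omega_\kappa\big[\mathbb P(\mathcal A_\kappa)-B\,\mathbb P(\mathcal A_\kappa\cap\text{bad})\big]&\ge d^m\big[(\alpha-\xi)(1-2\eta)^m-B(1-3\eta)^m-B\xi2^m\big]\\&\ge\tfrac\alpha2\big((1-2\eta)d\big)^m\ \ge\ \tfrac\alpha2\,4^m.\end{aligned}$$

The second line uses $((1-3\eta)/(1-2\eta))^m\le e^{-\eta m}\le\alpha/(8B)$ and $2/(1-2\eta)\le4$.

For some key, the bracket on the left is therefore at least $\beta:=\frac\alpha2(n2^\Delta)^{-m}$. Its event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\ge\beta$ and $\mathbb P(\text{bad}\mid\mathcal A)\le\eta/n$. On $\mathcal A$ we always have $|w-a(x)|^2\le4d+8n\le24n$. Together with Equation 15, this bounds the conditional error by $26\eta d+24\eta\le30\eta d$. ∎

## B.4 Proof of Lemma 3

Guess $d$ and the description of $\mathcal A$. Rejection sampling gives independent samples from the law $\nu$ of $(x,w)$ conditioned on $\mathcal A$. Define the observable targets $y_i=(1+w_i)D_if'(x)$. Since $D_if=(1+a_i)D_if'$,

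$$\sum_i\mathbb E_\nu|y_i-D_if(x)|^2\le30\eta d.\tag{17}$$

**Regression with bounded overlap.** For each $i$, each $S\ni i$ with $|S|\le b$, each $z\in\{0,1\}^S$, and each $\zeta\in\Omega_Q$, estimate

$$\mathbb E_\nu\big[\mathbf 1\{x_S=z\}\,|y_i-\zeta|^2\big]$$

within $2^{-b}/n$. These variables are $O(n)$, so all estimates are accurate with probability at least $1/2$ in time $\exp(\operatorname{poly}(L))$. The loss of every $\Omega_Q$-valued function of $x_S$ is then known within $1/n$. Minimizing separately for each $z$ gives a function $q_{i,S}$ with least estimated loss $c_{i,S}$.

Solve the linear program

$$\min\sum_{i,S}c_{i,S}\,\pi_{i,S}\quad\text{subject to}\quad\pi\ge0,\quad\sum_S\pi_{i,S}=1\ \ \forall i,\quad\sum_i\sum_{S\ni j}\pi_{i,S}\le b\ \ \forall j.$$

The neighborhoods of $f$ give a feasible solution, so the value is at most $30\eta d+1$. Draw $S_i$ from $\pi_{i,\cdot}$ independently, and put $q_i=q_{i,S_i}$.

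By the Chernoff bound, some variable lies in more than $R$ of the sets $S_i$ with probability at most $n2^{-R}\le1/8$. By Markov's inequality, the estimated loss is at most twice the program's value with probability at least $1/2$. With probability at least $3/8$, the overlap is thus at most $R$ and the true loss is at most $60\eta d+3$. Taking $\eta d_0\ge1$ and using Equation 17,

$$\sum_i\mathbb E_\nu|q_i-D_if|^2\le200\eta d.$$

The terms $|q_i-D_if|^2$ lie in $[0,4]$, and each variable is read by at most $R+b\le2R$ of them. The $x$-marginal of $\nu$ has density at most $1/\beta$. For large enough $d_0$, Equation 10 gives

$$\sum_i\|q_i-D_if\|^2\le400\eta d+16R\ln(1/\beta)\le500\eta d.\tag{18}$$

**Integration.** Draw a uniform $z\in\{0,1\}^n$, and let $x^{(i)}=(x_1,\dots,x_{i-1},z_i,\dots,z_n)$. Telescoping gives $f(x)=f(z)\prod_{i:x_i\ne z_i}D_if(x^{(i)})$. Define

$$f''(x)=\prod_{i:\,x_i\ne z_i}q_i(x^{(i)}).$$

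Its $i$th factor depends only on $x_{S_i}$, so $f''$ is $bR$-local.

Write $f/f''=f(z)\prod_i\rho_i$, where $\rho_i$ is the ratio of the $i$th factors. Each $\rho_i$ reads at most $2b$ variables, and each variable is read by at most $2R$ of them. Since $x^{(i)}$ is uniform, $\mathbb E_z\|\rho_i-1\|^2\le\|q_i-D_if\|^2$. All factors have modulus one, so the triangle and Cauchy–Schwarz inequalities give

$$\|D_j(f/f'')-1\|^2\le2R\sum_{i:\,\rho_i\text{ reads }j}4\|\rho_i-1\|^2.$$

Sum over $j$ and apply Equation 18:

$$\mathbb E_z\,\mathcal E(f/f'')\le16bR\cdot500\eta d=0.08d.$$

With probability at least $1/2$, the new energy is at most $0.16d\le\mathcal E(f/f')/2$. ∎

# C Proof of the learning guarantee

This appendix proves Theorem D. Put $\tau=\varepsilon/(4Q^D)$, so that $L=\operatorname{poly}(b,D,\log(nQ/\varepsilon))$.

## C.1 Finding a correlated direction

Suppose that $u:\{0,1\}^n\to[-1,1]$ has correlation at least $\tau$ with a $b$-local, $\Omega_Q$-valued $f$. Let $\tilde f$ be a successful output of Theorem C. Apply Lemma 4 to $f/\tilde f$ with $p=1/2$, for which $\sum_iI_i=\mathcal E(f/\tilde f)/4$. For a fixed $\ell=\operatorname{poly}(L)$, the part of $f/\tilde f$ of degree at least $\ell$ has norm at most $\tau/2$.

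Since $\langle u/\tilde f,f/\tilde f\rangle=\langle u,f\rangle$, the part of $u/\tilde f$ of degree below $\ell$ has norm at least $\tau/2$. Some $S$ with $|S|<\ell$ therefore satisfies

$$|\langle u,\tilde f\chi_S\rangle|\ge\frac{\tau}{2(n+1)^\ell}=:6\gamma.$$

One of the four functions $\pm\operatorname{Re}(\tilde f\chi_S)$ and $\pm\operatorname{Im}(\tilde f\chi_S)$ has inner product at least $3\gamma$ with $u$. Repeat the decoder $\exp(\operatorname{poly}(L))$ times and enumerate $S$. The resulting list contains such a function except with probability $\gamma^2/400$.

## C.2 Boosting

Start from $h=0$. In each round, form this list for $u=v-h$ and add $\pm h$ to it. Estimate all inner products with $u$ within $\gamma$, with total failure probability at most $\gamma^2/400$. If some $\psi$ has estimate at least $2\gamma$, replace $h$ by $h+\gamma\psi$ clipped to $[0,1]$. Otherwise stop.

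An accepted direction has $\langle u,\psi\rangle\ge\gamma$ and $|\psi|\le1$. Clipping cannot increase the loss, so each update reduces $\|v-h\|^2$ by at least $\gamma^2$. There are at most $\gamma^{-2}+1$ rounds, and all succeed with probability at least $0.99$. Each update adds one direction to the circuit and reuses the previous value of $h$. The total time and circuit size are $\exp(\operatorname{poly}(L))$.

Suppose that $\|v-h\|^2>\|v-\Phi\|^2+\varepsilon$ for some $\Phi=F\circ t\in\mathcal C(b,D,Q)$. Expanding the square gives $\langle u,\Phi-h\rangle>\varepsilon/2$. If $|\langle u,h\rangle|\ge\varepsilon/4$, then one of $\pm h$ is accepted. Otherwise $|\langle u,\Phi\rangle|>\varepsilon/4$. Fourier inversion gives

$$\Phi(x)=\sum_{\theta\in\mathbb Z_Q^D}c_\theta\,e^{2\pi\mathrm i\,\theta\cdot t(x)/Q},\qquad|c_\theta|\le1.$$

Each exponential is $b$-local and $\Omega_Q$-valued, and one of them has correlation at least $\tau$ with $u$. By Section C.1, a direction is again accepted. The algorithm therefore stops only when Equation 9 holds. ∎

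# D Proof of hardness

This appendix proves Theorem E. We use the gap version of bounded degree three dimensional matching (Petrank, 1994). There are constants $B$ and $\gamma>0$ for which the following is NP-hard. Given a set $\mathcal T$ of triples on $n=3m$ points, with each point in at most $B$ triples, distinguish the existence of a perfect matching from the case where every matching has at most $(1-\gamma)m$ triples. We may assume that $n$ is large and that $e:=|\mathcal T|$ lies in $[m,Bm]$.

## D.1 Projection of a cubic score

Let $Y=e^{-1/2}\sum_{T\in\mathcal T}\chi_T$ under the uniform measure, so that $\|Y\|=1$. For every group $H$,

$$e\,\|P_HY\|^2=\sum_O\frac{|O\cap\mathcal T|^2}{|O|},\tag{19}$$

where $O$ ranges over the orbits of $H$ on triples. If there is a perfect matching, its stabilizer $\mathrm{Sym}(3)\wr\mathrm{Sym}(m)$ has $K=\binom{m+3}{3}$ states and makes this sum at least $m$.

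Now consider a negative instance and any $H$ with $K(H)\le K$. Fix a small constant $\delta>0$. Orbits with $|O\cap\mathcal T|<\delta|O|$ contribute at most $\delta e$ in total. Every other orbit contributes at most $|O\cap\mathcal T|$, and together these orbits form an invariant hypergraph with at most $e/\delta$ triples.

Delete the vertices of degree greater than $\delta^{-2}$ in this hypergraph, along with their triples. There are at most $3\delta e$ such vertices, so at most $3B\delta e$ members of $\mathcal T$ are deleted. Join two vertices if they share a remaining triple. The resulting graph is $H$-invariant and has bounded degree.

Fewer than $\delta n$ vertices lie in components of size at least four. Otherwise we could greedily choose $\Omega_\delta(n)$ connected four vertex sets that are disjoint and mutually nonadjacent. From each, select either nothing or a connected subset of size one, two, three, or four. The multiset of component sizes of the induced subgraph is invariant under $H$. This would give $K(H)=\Omega_\delta(n^4)>K$.

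The remaining triples outside these components are pairwise disjoint. For sufficiently small $\delta$, the sum in Equation 19 is therefore at most

$$(1-\gamma)m+\delta e+3B\delta e+B\delta n\le(1-\gamma/2)m.$$

Hence $\min_H\|Y-P_HY\|^2$ is at most $1-m/e$ in positive instances and at least $1-m/e+\gamma/(2B)$ in negative instances. The corresponding distances differ by at least $\gamma/(4B)$.

## D.2 A bounded response

Let $Y_c$ be $Y$ clipped to $[-c,c]$, and put $v=1/2+Y_c/(2c)$. The hypercontractive inequality for cubic polynomials gives $\|Y\|_4^2\le27$ (O'Donnell, 2014). Thus $\|Y-Y_c\|\le27/c$.

Since $I-P_H$ is a contraction, $2c\sqrt{E(H)}$ is within $27/c$ of $\|Y-P_HY\|$ for every $H$. For a sufficiently large constant $c$, the two cases give computable bounds on $\mathrm{OPT}_K$ that are separated by an absolute constant. The response has a polynomial size circuit after rounding to a sufficiently fine constant precision, which preserves this gap. ∎
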